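# A fast Johnson–Lindenstrauss transform with nearly optimal total memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n\ge d$ and an error parameter $\epsilon$, we construct a random linear map $\Psi:\mathbb R^d\to\mathbb R^k$, $k=O(\epsilon^{-2}\log n)$, which with high probability preserves the norms of any $n$ fixed vectors up to a factor $1\pm\epsilon$. For all $n$ and $\epsilon$, it is applied in place in time $O(d\log k)$. All memory beyond the input vector, *including the description of $\Psi$*, amounts to $O(\log n\log\log d)$ bits, and $\log n$ bits are necessary. By comparison, the Kac-walk transform of Jain, Pillai and Smith stores $\Omega(d\log d)$ rotations.

## 1 Introduction

By the Johnson–Lindenstrauss (JL) lemma [17], the norms of $n$ vectors in $\mathbb R^d$ are preserved, up to a factor $1\pm\epsilon$, by a suitable linear map into dimension $k=O(\epsilon^{-2}\log n)$. This dimension is best possible unless $\epsilon$ is extremely small [20, 14]. Two costs remain: the time and the memory needed to apply the map.

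Fast transforms were introduced by Ailon and Chazelle [1]. Ailon and Liberty [2] achieved time $O(d\log k)$ for $k\le d^{1/2-\Omega(1)}$; see also [3, 5]. Following a suggestion in [1], Jain, Pillai and Smith [15] built a transform from Kac's walk, with running time
$$O\big(d\log d+\min\{d\log n,\ \epsilon^{-2}\log^3 n\,\log^3(\epsilon^{-1}\log n)\}\big).$$
With Sah and Sawhney [16], they lowered the last term to $\epsilon^{-2}\log^2n\,(\log\log n)^2\log^3d$. Related walks are analyzed in [7, 22].

The transforms of [15, 16, 7] overwrite their input and need only a constant number of additional words. That count leaves out the list of rotations. The same map must be applied to every vector, so the list has to be kept, and it takes $\Omega(d\log d)$ words, more than the input itself.

Short descriptions have been studied separately. Kane, Meka and Nelson [18] obtain the optimal dimension from $O(\log n\log k)$ random bits when $n\ge d$. Their maps take polynomial time to apply in general. The version in [21] takes time $O(d\log d)$ when $\epsilon$ is fixed and $n$ is polynomial in $d$.

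Theorem 1.1 shows that one map can have optimal dimension, run in place in time $O(d\log k)$, and have total memory within a factor $O(\log\log d)$ of the minimum.

### 1.1 The model and the building blocks

The input is an array of $d$ real numbers. A map is applied *in place* if the array is changed only by sign changes, swaps, butterflies $(a,b)\mapsto(a+b,a-b)/\sqrt2$, zeroing of entries, and one final rescaling. All other computation is done on a word RAM with words of $\Theta(\log d)$ bits. We count all of its memory, including the random seed.

As in [15, 18], we reduce the dimension gradually. Let $p\asymp\log n$, let $m$ be the current dimension, and put $R=m/p$. Each round first applies an orthogonal *flattening map* $W$ and then discards coordinates. To discard, cut $y\in\mathbb R^m$ into $m/L$ consecutive rows of length $L$, and for $\zeta\in[L]^{m/L}$ set
$$(S_\zeta y)[i]=\sqrt L\;y[i,\zeta_i].$$

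The main difficulty is to build a fast $W$ from $O(p)$ random bits, for every $p$ between $\log m$ and a constant multiple of $m$. For large $p$, we build it from the *transpose* of a flattening map for a much smaller value of $p$. That map is used only once, so the costs in the recursion add up rather than multiply.

### 1.2 Algorithm and main result

The following algorithm maps $\mathbb R^m$ to $\mathbb R^k$ when $m,k,p$ are powers of two. Section 4.3 obtains $\Psi$ from at most two independent copies of it.

**Algorithm 1.** While $m>k$, put $R=m/p$ and do the following with fresh randomness.

1. Apply the flattening map $W$ of Proposition 3.1.
2. If $m/k>R^{1/50}$ (a *coarse* round), let $L=B(m,R)\asymp R^{1/1000}$, as defined in Section 3, and read $\zeta$ from a small-bias string. Otherwise (the *final* round), let $L=m/k$ and take $\zeta$ from Proposition 4.1, reduced modulo $L$.
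3. Apply $S_\zeta$ and replace $m$ by $m/L$.

**Theorem 1.1.** *There are absolute constants $C,c>0$ such that the following holds. Let $n\ge d\ge4$, $\epsilon\in(0,1/2)$ and $\epsilon^{-2}\log n\le d$. There is an explicit random linear map $\Psi:\mathbb R^d\to\mathbb R^k$, with $k\le C\epsilon^{-2}\log n$, such that:*

1. *For every fixed $X\subset\mathbb R^d$ with $|X|\le n$, with probability at least $1-n^{-1}-\exp(-k^c)$,*
$$(1-\epsilon)\|x\|_2\le\|\Psi x\|_2\le(1+\epsilon)\|x\|_2\qquad\text{for all }x\in X.$$
2. *For every $x$, the vector $\Psi x$ is computed in place, directly from the random seed, in time $O(d\log k)$.*
3. *The seed and all working memory together occupy*
$$O\Big(\log n\cdot\log\log\frac{4d}{\log n}\Big)\ \text{bits}.$$

**Remark 1.2.**

- The memory bound is optimal up to the double logarithm. If $k<d$ and $\Psi$ takes at most $n$ values, it fails surely on a set containing a nonzero kernel vector of each value. So $\log n$ bits are necessary. We do not know how to close the gap.
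- For $n=d^{O(1)}$ and any $\epsilon$, the total overhead is $O(\log\log d)$ words. If the list of operations is supplied for free, as in [15], it is $O(1)$ words for all $n$.
- Since $k\ge\log d$, the seed is never asymptotically longer than that of [18]. For $k=d^{\Omega(1)}$, the factor $\log d$ there becomes $\log\log d$. However, [18] makes the failure probability for a single vector arbitrarily small, whereas ours contains the term $\exp(-k^c)$.
- Given $X$, a successful seed can be found deterministically in $n^{O(1)}$ arithmetic operations (Section 4.3).
- The map is not Kac's walk itself, and our absolute constants are very large.

### 1.3 Notation and organization

Logarithms have base 2, and $v[i]$ is the $i$th coordinate of $v$. The numbers $m,p,R,L,B,Q$ are powers of two. A number is *large* if it exceeds a suitable absolute constant. We write $H_b$ for the orthogonal $b\times b$ Walsh–Hadamard matrix, which is applied in place in time $O(b\log b)$, and $\operatorname{avg}$ for a uniform average. For $y\in\mathbb R^m$ let
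$$\|y\|_{[\alpha]}=\max_{|S|\le\alpha m}\|\mathrm{Proj}_Sy\|_2 .$$
We fix
$$\gamma=10^{-6},\qquad\kappa=\gamma/200,\qquad q=2+8/\gamma .$$

Section 2 contains the tools, Section 3 constructs the flattening map, and Section 4 proves Theorem 1.1. Appendix A implements the small-bias generator.

## 2 Preliminaries

### 2.1 Concentration inequalities

For independent mean-zero variables $\xi_i$ and $r\ge2$, the Marcinkiewicz–Zygmund and Bernstein inequalities give
$$\Big\|\sum\xi_i\Big\|_{L^r}\le C\sqrt r\Big(\sum\|\xi_i\|_{L^r}^2\Big)^{1/2},\tag{1}$$
$$\Big\|\sum\xi_i\Big\|_{L^r}\le C\sqrt r\Big(\sum\mathbb E\xi_i^2\Big)^{1/2}+Cr\max_i\|\xi_i\|_{L^\infty}.\tag{2}$$
For Rademacher sums, (1) holds with $C=1$ by Khintchine's inequality.

A random string $\omega\in\{0,1\}^N$ is *$\beta$-biased* if every nonconstant character has expectation at most $\beta$ in absolute value.

**Lemma 2.1.** *For large $P$ and $N\le2^P$, a $2^{-P}$-biased string of length $N$ can be produced, in order, from $O(P)$ random bits. This takes time $O((N+P)\log\log P)$, and memory $O(P)$ bits plus $O(1)$ words.*

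This is a form of the powering construction of [4]; see Appendix A.

For $f:\{0,1\}^N\to\mathbb R$, let $\|f\|_{\mathcal A}$ be the sum of the absolute values of its Fourier coefficients. This norm is submultiplicative, and $\|f\|_{\mathcal A}\le2^{j/2}\|f\|_{L^2}$ if $f$ depends on $j$ bits. Replacing uniform bits by a $\beta$-biased string changes the expectation of $f$ by at most $\beta\|f\|_{\mathcal A}$. From now on, $\mathbb E$ and $L^r$ norms of such functions refer to *uniform* bits.

The next lemma says that $O(p)$ random bits give failure probability $2^{-7p}$, provided we can afford to lose a small power of $R$. This use of small bias follows [6, 10].

**Lemma 2.2.** *Fix $a,A>0$ and a positive even integer $t$. There is a constant $C$ such that the following hold whenever $R\ge C$, $p\ge\log R$, and $\omega$ is $2^{-Cp}$-biased.*

1. *If $\|f\|_{L^p}\le\tau$ and $\|f\|_{\mathcal A}\le R^A\tau$, then $\Pr(|f(\omega)|>R^a\tau)\le2^{-7p}$.*
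2. *Let $g_1,\dots,g_N$, $N\le pR$, satisfy $\mathbb Eg_i^t\le R^{-2}$ and $\|g_i\|_{\mathcal A}\le R^A$. Suppose each $g_i$ shares variables with at most $\Gamma$ of these functions, itself included. Then, except with probability $2^{-7p}$, at most $\Gamma p$ indices have $|g_i(\omega)|>1$.*

*Proof.* For part 1, let $r$ be the least even integer with $R^{ar}\ge2^{8p}$. Then $r\le p$ and $r\log R\le(8/a+2)p$. Under $\omega$, the mean of $f^r$ is at most $\tau^r(1+2^{-Cp}R^{Ar})\le2\tau^r$. Apply Markov's inequality.

For part 2, let $r=\lceil14p/\log R\rceil\le p$. If more than $\Gamma p$ functions exceed 1 in absolute value, a greedy choice gives $r$ of them with disjoint variables. For a given such $r$-set, Markov's inequality applied to $\prod g_i^t$ bounds the probability by
$$R^{-2r}+2^{-Cp}R^{Atr}\le2R^{-2r}.$$
There are at most $(eN/r)^r\le(R\log R)^r$ such sets. The total is at most $R^{-r/2}\le2^{-7p}$. ∎

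We use only finitely many choices of $(a,A,t)$, all absolute, and fix one $C$ that serves them all. A *biased string* is the $2^{-Cp}$-biased string of Lemma 2.1. A *biased sign matrix* is a diagonal $\pm1$ matrix read from such a string.

### 2.2 Random signs and sparse vectors

Let $m=pR$, with $R$ large and $p\ge\log m$. Put $s=\lceil p/\log R\rceil$. For each support of size $s$, take a $\frac12$-net of its unit sphere with at most $5^s$ points, and let $\mathcal N_R$ be the union of these nets. We have $\binom ms5^s\le R^{2s}$, and any $p$ coordinates are covered by $\log R$ sets of size $s$. Hence
$$|\mathcal N_R|\le2^{4m/R},\qquad \|y\|_{[1/R]}\le2\sqrt{\log R}\,\max_{z\in\mathcal N_R}\langle z,y\rangle .\tag{3}$$

**Lemma 2.3.** *Let $D$ be a biased sign matrix. Fix $w,x\in\mathbb R^m$ and an orthogonal matrix $U$.*

1. *Except with probability $2^{-7p}$, $\ |\langle w,Dx\rangle|\le R^{\gamma/8}\sqrt p\,\big(\sum_iw[i]^2x[i]^2\big)^{1/2}$.*
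2. *Except with probability $2^{-3p}$, $\ \|UDx\|_{[1/R]}\le R^{\gamma/4}\sqrt p\,\|x\|_\infty$.*

*Proof.* A Rademacher sum with coefficient vector $v\in\mathbb R^m$ has $L^p$ norm at most $\tau=\sqrt p\|v\|_2$, and $\mathcal A$-norm $\|v\|_1\le\sqrt R\,\tau$. So part 1 follows from Lemma 2.2(1). For part 2, apply part 1 to $w=U^{\mathsf T}z$ for all $z\in\mathcal N_R$, and use (3). ∎

### 2.3 Expander permutations

Consider the eight permutations $\pi_1,\dots,\pi_8$ of $\mathbb Z_j^2$ given by
$$(u,v)\mapsto(u+2v,v),\quad(u+2v+1,v),\quad(u,v+2u),\quad(u,v+2u+1)$$
and their inverses. By the Gabber–Galil theorem [12, Theorem 8.2], the average of their permutation matrices has norm at most $5\sqrt2/8<8^{-1/20}$ on functions of mean zero.

Call $B=8^\ell$ *admissible* if $m/B=j^2$ for an integer $j$. Every interval $[z,64z)\subset[1,m]$ contains an admissible number. Index the coordinates by $\mathbb Z_j^2\times[8]^\ell$, so that the first component labels consecutive *blocks* of length $B$. Let $\Pi_B$ be the permutation
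$$(v,i_1,\dots,i_\ell)\mapsto(\pi_{i_\ell}\cdots\pi_{i_1}v,\ i_1,\dots,i_\ell).$$
Each $\pi_i$ shifts all rows, or all columns, of $\mathbb Z_j^2$ cyclically, and a cyclic shift consists of three reversals. Thus $\Pi_B^{\pm1}$ is applied in place in time $O(m\log B)$.

Let $M[v,u]$ be the fraction of block $u$ that $\Pi_B$ sends to block $v$. The matrix $M$ is the $\ell$th power of the average above, so it is symmetric and doubly stochastic. For every function $f$ on blocks and $s\ge1$,
$$\operatorname{avg}(M^sf-\operatorname{avg}f)^2\le B^{-s/10}\operatorname{avg}f^2,\qquad M[v,u]\le B/m+B^{-1/20}.\tag{4}$$

## 3 Flattening with $O(p)$ random bits

Throughout this section $m=pR$, $p\ge\log m$, and $R$ is large. Let $B=B(m,R)$ be the admissible number in $[R^{1/1000},64R^{1/1000})$. A unit vector $y\in\mathbb R^m$ is

- *$R$-spread* if $\|y\|_{[1/R]}\le R^{\gamma-1/2}$;
- *$R$-flat* if $y=y'+y''$, where $\|y''\|_2\le R^{-0.45}$ and the average of $(\sqrt m\,y'[i])^q$ on each block of length $B$ is at most $C_0$.

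Here $C_0$ is an absolute constant, fixed in Lemma 3.7.

**Proposition 3.1.** *There is a random orthogonal matrix $W$, determined by $O(p)$ random bits, with the following properties. Both $W$ and $W^{\mathsf T}$ are applied in place in time $O(m\log m)$, with memory $O(p)$ bits plus $O(1)$ words. For every set $X$ of at most $2^p$ unit vectors, all $Wx$, $x\in X$, are $R$-flat, except with probability $O(2^{-p}+\exp(-m^c))$.*

We first make vectors spread, and then make spread vectors flat.

### 3.1 Dispersive sequences

**Definition 3.2.** An *$\alpha$-mask* is a diagonal matrix with entries in $\{0,\pm1\}$, at most an $\alpha$ fraction of whose diagonal entries are nonzero. A sequence $(U_1,\dots,U_T)$ of orthogonal matrices is *$(\alpha,\theta)$-dispersive* if
$$\|\Delta_TU_T\Delta_{T-1}\cdots\Delta_1U_1\Delta_0\|\le\theta$$
for all $\alpha$-masks $\Delta_0,\dots,\Delta_T$. For $T=1$ we speak of a dispersive matrix.

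A mask satisfies $\Delta=\Delta\cdot\Delta^2$, and $\Delta^2$ is a mask. So repeating such a sequence $j$ times gives an $(\alpha,\theta^j)$-dispersive sequence.

The next lemma shows that random signs take care of everything the masks remove. Iterated sign matrices appear in [2, 3], and the split into large and small coordinates in [19].

**Lemma 3.3.** *Fix a unit vector $y_0=h_0$ and orthogonal matrices $U_1,\dots,U_T$. Let $D_0,\dots,D_T$ be independent biased sign matrices, and put $\alpha=R^{-\gamma}$. Define*
$$y_t=U_tD_{t-1}y_{t-1},\qquad h_t=U_t\Delta_{t-1}h_{t-1},\qquad\Delta_t=D_t\mathrm{Proj}_{S_t},$$
*where $S_t$ indexes the $\lfloor\alpha m\rfloor$ coordinates of $h_t$ of largest absolute value. Except with probability $T^22^{-3p}$,*
$$\|y_t-h_t\|_{[1/R]}\le TR^{3\gamma/4-1/2}\qquad\text{for all }t\le T.$$

*Proof.* Let $v_j=h_j-\mathrm{Proj}_{S_j}h_j$. Since $\|h_j\|_2\le1$, we have $\|v_j\|_\infty\le(\alpha m)^{-1/2}$. Moreover,
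$$y_t-h_t=\sum_{j<t}\big(U_tD_{t-1}\cdots D_{j+1}U_{j+1}\big)D_jv_j .$$
Neither $v_j$ nor the matrix in parentheses depends on $D_j$. Apply Lemma 2.3(2) to each term. ∎

We start with dispersive matrices of small size, for which we can afford truly independent signs.

**Lemma 3.4.** *Let $b$ be a large power of two, and let $V_b=H_b\Sigma H_b$, where $\Sigma$ is diagonal with independent uniform signs. Except with probability $\exp(-b^{\kappa/4})$, the matrix $V_b$ is $(b^{-\kappa},b^{-\kappa/4})$-dispersive.*

*Proof.* Let $I$ index the positive signs and put $A=\sqrt2\,\mathrm{Proj}_IH_b$, so that $V_b=A^{\mathsf T}A-\mathrm{Id}$. We use the restricted isometry theorem of Candès–Tao, Rudelson–Vershynin and Rauhut, in the form [8, Theorem 4.1]. It says that if
$$b\ge Cs\delta^{-2}\max\{\log^4b,\log(1/\eta)\},$$
then, except with probability $\eta$, all $s\times s$ principal submatrices of $A^{\mathsf T}A-\mathrm{Id}$ have norm at most $\delta$. Take $s=\lfloor2b^{1-\kappa}\rfloor$, $\delta=b^{-\kappa/4}$ and $\eta=\exp(-b^{\kappa/4})$. The supports of two $b^{-\kappa}$-masks lie in a common set of size $s$. ∎

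The next two lemmas pass to larger sizes. They adapt to orthogonal maps the tensor product argument of [13] and the expander argument of [11], both devised for Euclidean sections of $\ell_1$.

**Lemma 3.5.** *Let $\mathbf U$ be an $(\alpha,\theta)$-dispersive sequence of length $T$ on $\mathbb R^b$, and let $V$ be an $(\alpha',\theta')$-dispersive matrix on $\mathbb R^{b'}$. On arrays with $b'$ rows of length $b$, apply $\mathbf U$ to all rows, then $V$ to all columns, then $\mathbf U$ to all rows. This sequence of length $2T+1$ is $\big(\alpha\alpha'/(2T+2),\,2\theta+\theta'\big)$-dispersive.*

*Proof.* Fix the $2T+2$ masks. At most $\alpha'b'$ rows contain more than $\alpha b$ nonzero entries of some mask. Let $P$ project onto these rows. The masked product is $A_2\widetilde VA_1$, where $\widetilde V$ is the column operation and the contractions $A_1,A_2$ act row by row. On the remaining rows, $A_1$ and $A_2$ have norm at most $\theta$. So the product has norm at most $2\theta+\|P\widetilde VP\|\le2\theta+\theta'$. ∎

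**Lemma 3.6.** *Let $b$ be admissible and $\rho\le1/8$. Let $\mathcal V$ be block diagonal with orthogonal $b\times b$ blocks, of which all but a fraction at most $\phi\le\rho/4$ are $(\rho,\theta)$-dispersive. Let $\Delta_0,\dots,\Delta_3$ be $\rho^3$-masks, let $h_0\in\mathbb R^m$, and put $h_t=\Pi_b\mathcal V\Delta_{t-1}h_{t-1}$. Then*
$$\|\Delta_3h_3\|_2\le3\theta\|\Delta_0h_0\|_2+\|h_1\|_{[\nu]},\qquad\nu=\phi+8\rho^{-2}b^{-1/10}.$$

*Proof.* Write $\Pi=\Pi_b$ and $\Delta'=\Pi^{-1}\Delta\Pi$. Put $a=\|\Delta_0h_0\|_2$, so that $\|h_1\|_2,\|h_2\|_2\le a$.

For masks $\Delta,\widetilde\Delta$, let $E(\widetilde\Delta,\Delta)$ be the set of blocks on which $\mathcal V$ is not dispersive or one of the two masks has density above $\rho$. On all other blocks, $\widetilde\Delta\mathcal V\Delta$ has norm at most $\theta$.

The sets $E_1=E(\Delta_1',\Delta_0)$ and $E_3=E(\Delta_3',\Delta_2)$ each contain at most a fraction $2\rho^2+\phi\le\rho/2$ of the blocks. Let $P_1=\Pi\,\mathrm{Proj}_{E_1}\Pi^{-1}$ and $P_3=\mathrm{Proj}_{E_3}$. Then
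$$\|(\mathrm{Id}-P_1)\Delta_1h_1\|_2\le\theta a,\qquad\|\Delta_3h_3\|_2\le\theta a+\|P_3h_2\|_2 .$$
Combining these,
$$\|\Delta_3h_3\|_2\le2\theta a+\|P_3'\mathcal VP_1\Delta_1h_1\|_2 .$$

The block densities of $P_1$ and $P_3'$ are $M\mathbf 1_{E_1}$ and $M\mathbf 1_{E_3}$. By (4) and Chebyshev's inequality, each exceeds $\rho$ on at most a fraction $4\rho^{-2}b^{-1/10}$ of the blocks. So $E(P_3',P_1)$ covers at most $\nu m$ coordinates, and the last norm is at most $\theta a+\|h_1\|_{[\nu]}$. ∎

### 3.2 From spread vectors to flat vectors

**Lemma 3.7.** *Let $s=30000$. Let $F$ be a product of $s+1$ independent matrices $\Pi_B(\mathrm{Id}\otimes H_B)D$, where $H_B$ acts on each block and $D$ is a biased sign matrix. If $x$ is $R$-spread, then $Fx$ is $R$-flat, except with probability $O(2^{-7p})$.*

*Proof.* Consider one factor, acting on a fixed vector $y$. Let $\mu(u)$ be the mean square of $y$ on block $u$, and suppose $\mu\le K$. We need two cases, $(r,K)=(2,2R^{2\gamma})$ and $(r,K)=(q,s+2)$.

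Under uniform signs, each coordinate of $(\mathrm{Id}\otimes H_B)Dy$ in block $u$ is a Rademacher sum of variance $\mu(u)$. Its absolute value and its $\mathcal A$-norm are at most $\sqrt{BK}$. Let $Y_v$ be the average $r$th power on block $v$ after $\Pi_B$ is applied. Then
$$\mathbb EY_v\le C_r(M\mu^{r/2})(v),\qquad C_2=1.$$

We can write $g_v=Y_v-\mathbb EY_v$ as $\sum_uM[v,u]\xi_u$, where the $\xi_u$ are independent and centered, and each fixed $L^t$ norm of $\xi_u$ is $O(K^{r/2})$. By (1) and (4), for $t=2\cdot10^5$,
$$\|g_v\|_{L^t}=O(K^{r/2}B^{-1/40})\le R^{-2/t}.$$
Also $\|g_v\|_{\mathcal A}\le2(BK)^{r/2}$, and each $g_v$ shares variables with at most $B^2$ of these functions. By Lemma 2.2(2), except with probability $2^{-7p}$, all but $B^2p$ blocks satisfy
$$Y_v\le1+C_r(M\mu^{r/2})(v).\tag{5}$$
Zeroing the other blocks removes squared norm at most $B^4Kp\le mR^{-0.99}$.

We now follow $\sqrt m\,x$ through $F$, zeroing coordinates in the analysis only. First zero its $p$ largest coordinates. Since $x$ is spread, the remaining mean squares satisfy $\mu_0\le R^{2\gamma}$ and $\operatorname{avg}\mu_0\le1$.

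Apply (5) with $r=2$ to each of the first $s$ factors, conditionally on the earlier ones. After $j$ factors,
$$\mu_j\le M^j\mu_0+j\le2R^{2\gamma}.$$
By (4), $M^s\mu_0>2$ on at most a fraction $B^{-s/10}R^{4\gamma}\le R^{-2}$ of the blocks. Zero these blocks as well, so that all mean squares are at most $s+2$. For the last factor, (5) with $r=q$ gives the bound $C_0=1+C_q(s+2)^{q/2}$.

The factors are orthogonal, so the removed parts contribute to $Fx$ a vector of norm at most
$$R^{\gamma-1/2}+(s+1)R^{-0.495}+\sqrt2R^{\gamma-1}\le R^{-0.45}.\qquad∎$$

### 3.3 Proof of Proposition 3.1

We construct an orthogonal $G$ that makes all vectors of $X$ spread, and set $W=FG$ with $F$ independent of $G$. The matrix $F$ costs $O(p)$ bits and time $O(m\log R+m\log\log m)$.

**Case 1: $p\le m^{\gamma/4}$.** Take $G=H_mD$ with $D$ a biased sign matrix. Apply Lemma 2.3(1) to the $m|X|\le2^{2p}$ coordinates of the vectors $Gx$. Except with probability $2^{-5p}$, all are at most $R^{\gamma/8-1/2}$ in absolute value. Since $\sqrt p\le R^{\gamma/4}$, every $Gx$ is spread.

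**Case 2: $p>m^{\gamma/4}$ and $R\ge m^{1/100}$.** Let $J=8/\gamma$ and write $m=b_1\cdots b_J$, where each $b_i$ is a power of two within a factor 2 of $m^{1/J}$. Sampling $V_{b_1},\dots,V_{b_J}$ takes $O(p)$ bits. Except with probability $O(\exp(-m^c))$, all of them satisfy the conclusion of Lemma 3.4.

Applying Lemma 3.5 $J-1$ times gives a sequence of bounded length which is $\big(\Omega(m^{-\kappa}),O(m^{-\kappa/(4J)})\big)$-dispersive. Since $R^{-\gamma}\le m^{-2\kappa}$, a bounded number of repetitions gives an $(R^{-\gamma},1/m)$-dispersive sequence $(U_1,\dots,U_T)$. Take $G=U_TD_{T-1}\cdots U_1D_0$. By Lemma 3.3, except with probability $O(2^{-2p})$, every $x\in X$ satisfies
$$\|Gx\|_{[1/R]}\le1/m+TR^{3\gamma/4-1/2}\le R^{\gamma-1/2}.$$

In Cases 1 and 2, $G$ costs $O(p)$ bits and time $O(m\log m)$.

**Case 3: $R<m^{1/100}$.** We use induction on $p$, with $m$ fixed. Let $W_0$ be the flattening map for $p_0=m/R^2$. Note that $\sqrt m\le p_0<p$.

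*Construction.* Choose an admissible $b\in[R^{30},64R^{30})$, and put
$$\rho=R^{-\gamma/3}\le b^{-\kappa},\qquad\theta=b^{-\kappa/4},\qquad R'=8R^2 .$$
Sample $p/b$ independent copies of $V_b$, using $p$ bits. Repeat them cyclically to fill the blocks of a block diagonal matrix $\mathcal V$.

Each copy fails to be $(\rho,\theta)$-dispersive with probability at most $1/(32R^2)$. By Hoeffding's inequality, except with probability $e^{-\sqrt m}$, the fraction of failing copies is at most $\phi=1/(16R^2)$. Lemma 3.6 then applies with $\nu\le1/R'$.

Fix an absolute constant $T$, divisible by 3, such that $(3\theta)^{T/3}\le1/R$. With independent biased sign matrices $D_*,D_0,\dots,D_T$, put
$$U=\Pi_b\mathcal V,\qquad A_t=UD_{t-1}\cdots UD_0,\qquad G=A_TW_0^{\mathsf T}D_* .$$
For $x\in X$, let $y_t,h_t,\Delta_t$ be as in Lemma 3.3, with all $U_t=U$ and $y_0=W_0^{\mathsf T}D_*x$. Thus $y_T=Gx$.

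*Very small sets carry little mass.* The set
$$X_0=\{A_t^{\mathsf T}z:\ z\in\mathcal N_{R'},\ 1\le t\le T\}$$
is independent of $W_0$. By (3), it has at most $T2^{p_0/2}\le2^{p_0}$ elements. So, outside the failure event of $W_0$, all vectors $w\in W_0X_0$ are $R^2$-flat.

Write such a vector as $w'+w''$. The coordinates of $w'$ exceeding $R^{\gamma/4}/\sqrt m$ in absolute value have total squared norm at most $C_0R^{-\gamma(q-2)/4}=C_0R^{-2}$. Hence $w$ is within distance $2R^{-0.9}$ of a vector of supremum norm at most $R^{\gamma/4}/\sqrt m$.

Since $D_*$ is independent of $W_0$ and $X_0$, Lemma 2.3(1) shows that, except with probability $2^{-5p}$,
$$|\langle w,D_*x\rangle|\le R^{3\gamma/8-1/2}+2R^{-0.9}\qquad\text{for all }w\in W_0X_0,\ x\in X.$$
Now $\langle z,y_t\rangle=\langle W_0A_t^{\mathsf T}z,D_*x\rangle$, so (3) gives $\|y_t\|_{[1/R']}\le R^{\gamma/2-1/2}$.

Apply Lemma 3.3 conditionally on $\mathcal V,W_0,D_*$. Except with further probability $O(2^{-2p})$, its conclusion holds for all $x\in X$, and therefore
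$$\|h_t\|_{[1/R']}\le2TR^{3\gamma/4-1/2}\qquad(1\le t\le T).\tag{6}$$

*Conclusion.* The $\Delta_t$ are $\rho^3$-masks. Apply Lemma 3.6 to each of the $T/3$ consecutive triples of steps, and use (6). This gives
$$\|h_T\|_{[1/R]}\le\|\Delta_Th_T\|_2\le1/R+2T^2R^{3\gamma/4-1/2}.$$
Adding the bound of Lemma 3.3 on $y_T-h_T$ shows that $Gx$ is $R$-spread.

*Costs.* The recursion visits $R,R^2,R^4,\dots$, and reaches Case 2 after $O(\log\log m)$ levels, at a value below $m^{1/50}$. The constant $C_0$ and the threshold for "large" are the same at every level.

A level with value $\widetilde R$ calls the next level once. It adds time $O(m\log\widetilde R+m\log\log m)$, uses $O(m/\widetilde R)$ random bits, and adds failure probability $O(2^{-m/\widetilde R}+e^{-\sqrt m})$. Summing, and decreasing $c$, gives the stated bounds.

Every elementary factor is either symmetric or a permutation from Section 2.3, so transposition does not change the cost. Only one biased string is read at a time. The recursion stack takes $O(\log m\log\log m)=O(p)$ bits. ∎

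## 4 Proof of Theorem 1.1

### 4.1 Sampling with no loss in the error

Lemma 2.2 loses a small power of $R$, which the final round cannot afford. We remove this loss by recursively shrinking both the number of variables and their alphabet. This scheme is modelled on [10].

Let $\Lambda(Q)$ be the largest power of two not exceeding $Q^{1/40}$. Let $N=pQ$ and $\Lambda=\Lambda(Q)$, and cut $[N]$ into consecutive runs of length $\Lambda$. Call $f_1,\dots,f_N:[\Lambda]\to\mathbb R$ *$\sigma$-regular* if each $f_i$ has average zero and $\operatorname{avg}_{i,z}f_i(z)^2\le\sigma^2$ on every run. In particular, $|f_i|\le\Lambda\sigma$.

**Proposition 4.1.** *Let $N=pQ$, $p\ge\log N$ and $\ell=\log\log(4Q)$. There is a random $\zeta\in[\Lambda(Q)]^N$ such that, for every $\sigma$-regular family,*
$$\Big|\sum_if_i(\zeta_i)\Big|\le C\sigma\sqrt{Np}$$
*except with probability $O(\ell2^{-7p})$. The entries of $\zeta$ are produced in order in time $O(N\log N)$. The seed and the memory take $O(p\ell)$ bits plus $O(1)$ words.*

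*Proof.* Assume $\sigma=1$. We prove the bound with a constant $C(Q)$ by induction, and then check that $C(Q)$ is bounded. If $Q$ is not large, take all $\zeta_i=1$. The sum is then at most $N\Lambda=O(\sqrt{Np})$.

For large $Q$, put
$$Q'=2^{\lceil\frac34\log Q\rceil},\qquad b=Q/Q',\qquad\Lambda'=\Lambda(Q'),\qquad\eta=Q^{-1/200}.$$
Then $\Lambda^2\le b\le Q^{1/4}$ and $\Lambda'\ge Q^{0.018}$. Cut $[N]$ into $N'=pQ'$ consecutive groups of size $b$.

For each group $u$, take a $2000$-wise independent uniform table $\psi_u:u\times[\Lambda']\to[\Lambda]$. It is given by a polynomial of degree below $2000$ over a binary field of size $Q^{O(1)}$. So it is specified by $O(\log Q)$ bits and evaluated in time $O(\log Q)$. We read these bits from successive portions of one biased string, of length $O(N)$.

Let $\zeta'\in[\Lambda']^{N'}$ be an independent output of the construction for $Q'$, and set
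$$\zeta_i=\psi_u(i,\zeta'_u)\qquad(i\in u).$$
Define
$$F_u(z)=b^{-1/2}\sum_{i\in u}f_i(\psi_u(i,z)),\qquad\bar F_u=\operatorname{avg}_zF_u(z),\qquad Z=\sqrt b\sum_u\bar F_u .$$
Call $u$ *bad* if $\operatorname{avg}_zF_u(z)^2>1+\eta$. We claim that, except with probability $2\cdot2^{-7p}$,
$$|Z|\le\eta\sqrt{Np}\qquad\text{and at most }p\text{ groups are bad}.\tag{7}$$

Under uniform bits, the summands of $Z$ are independent and centered. Each is bounded by $b\Lambda\le Q^{0.275}$ and has variance at most $b/\Lambda'$. Since $\sqrt{Np}=p\sqrt Q$, inequality (2) gives $\|Z\|_{L^p}\le Q^{-0.008}\sqrt{Np}$. Each summand depends on $O(\log Q)$ bits, so $\|Z\|_{\mathcal A}\le pQ^{O(1)}$. Lemma 2.2(1), with $Q$ in place of $R$, proves the first assertion.

For the second, let $g_u=\eta^{-1}\operatorname{avg}_z\big(F_u(z)^2-\mathbb EF_u(z)^2\big)$. Suppose first that the table is fully independent. Then the $F_u(z)$ are independent, have variance at most 1, and have bounded moments of every fixed order by (2). So (1) gives
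$$\|g_u\|_{L^{1000}}=O\big(\eta^{-1}/\sqrt{\Lambda'}\big)\le Q^{-0.002}.$$
Each term of $g_u^{1000}$ involves at most 2000 entries of the table, so the same bound holds under $2000$-wise independence. The $g_u$ have disjoint variables and $\mathcal A$-norm $Q^{O(1)}$, and a bad group has $g_u>1$. Lemma 2.2(2) completes the proof of (7).

Fix tables satisfying (7). Let $f'_u=0$ for bad $u$, and $f'_u=F_u-\bar F_u$ otherwise. This family is $(1+\eta)$-regular, and
$$\sum_if_i(\zeta_i)=Z+\sqrt b\sum_{u\text{ bad}}\big(F_u(\zeta_u')-\bar F_u\big)+\sqrt b\sum_uf_u'(\zeta'_u).$$
The middle term is at most $2pb\Lambda\le\eta\sqrt{Np}$ in absolute value. Hence we may take
$$C(Q)=(1+\eta)C(Q')+2\eta.$$
The successive values of $Q$ are distinct powers of two. So the values of $\eta$ have bounded sum, and $C(Q)=O(1)$.

There are $O(\ell)$ levels. Each stores its seed, its generator, its current table and a counter, in $O(p)$ bits, and requests entries from the next level in order. The running times sum to $O(N\log N)$. ∎

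### 4.2 Analysis of Algorithm 1

**Proposition 4.2.** *Let $m\ge k$ and $p\ge\log m$ be powers of two, with $k/p$ large, and let $\Phi$ be the map of Algorithm 1. For every $X\subset\mathbb R^m$ with $|X|\le2^p$, except with probability $O(2^{-p}\log\log m+\exp(-k^c))$,*
$$\big|\|\Phi x\|_2^2-\|x\|_2^2\big|\le C\sqrt{p/k}\,\|x\|_2^2\qquad\text{for all }x\in X.$$
*The map is applied in place in time $O(m\log m)$. Its seed and memory take $O(p\log\log(m/p))$ bits plus $O(1)$ words.*

*Proof.* Consider one round, conditionally on the earlier ones, and let $m$ denote its dimension. Normalize the nonzero current vectors. By Proposition 3.1, we may assume that their images under $W$ are all $R$-flat. Let $y=y'+y''$ be one such image.

Call a block *exceptional* if the average of $(\sqrt m\,y[i])^4$ on it exceeds $C_1=(C_0^{1/q}+1)^4$. On such a block, $\sqrt m\,y''$ has Euclidean norm above 1. So there are at most $mR^{-0.9}$ exceptional blocks. The vector $y'$ has squared norm $O(B/m)$ on each block. Therefore
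$$\text{the exceptional blocks carry squared norm at most }R^{-0.89}.\tag{8}$$

Let $\bar y$ be $y$ with these blocks zeroed. Put $N=m/L$ and
$$f_i(z)=L\,\bar y[i,z]^2-\sum_{z'}\bar y[i,z']^2\qquad(i\in[N],\ z\in[L]).$$
Since $L\le R^{1/50}$, (8) gives
$$\Big|\|S_\zeta y\|_2^2-1-\sum_if_i(\zeta_i)\Big|\le LR^{-0.89}\le R^{-1/2}.\tag{9}$$
Each $f_i$ has average zero. On any set of rows which is a union of blocks,
$$\operatorname{avg}_{i,z}f_i(z)^2\le\sigma^2:=C_1L^2/m^2,\qquad\text{and}\qquad\sigma\sqrt{Np}=\sqrt{C_1L/R}.$$

*A coarse round.* Here $L=B$, so the rows are the blocks. Both $\|f_i\|_\infty$ and $\|f_i\|_{\mathcal A}$ are at most $\sqrt L\,\sigma$. By (1), the sum in (9) has $L^p$ norm at most $\tau=C\sigma\sqrt{NpL}=O(B/\sqrt R)$, and its $\mathcal A$-norm is at most $\sqrt R\,\tau$. By Lemma 2.2(1), except with probability $2^{-7p}$,
$$\big|\|S_\zeta y\|_2^2-1\big|\le R^{0.003-1/2}\le R^{-0.007}\sqrt{p/k}.$$
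The last inequality uses $m/k>R^{1/50}$, which also ensures that $m/L\ge k$.

*The final round.* Here $N=k=pQ$ with $Q=R/L\ge R^{0.98}$, so both $L$ and $B$ divide $\Lambda(Q)$. Extended periodically to $[\Lambda(Q)]$, the $f_i$ form a $\sigma$-regular family. Proposition 4.1 and (9) give error $O(\sqrt{L/R})=O(\sqrt{p/k})$.

The values of $R$ in different rounds are distinct powers of two, so the errors sum to $O(\sqrt{p/k})$. This gives the stated distortion. Each coarse round multiplies $\log R$ by at most $0.999$, so there are $O(\log\log(m/p))$ rounds, where $m$ is now the initial dimension. A union bound over rounds and vectors gives the stated probability.

Each coarse round uses $O(p)$ random bits, and the final round uses $O(p\log\log(k/p))$. To apply $S_\zeta$, swap entry $i$ with entry $(i-1)L+\zeta_i$ for $i=1,\dots,N$, and zero the remaining entries. The factor $\sqrt L$ is postponed to the final rescaling. The dimensions decrease geometrically, so the total time is $O(m\log m)$. ∎

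### 4.3 Putting everything together

Let $p$ be the least power of two with $p\ge2\log n$. Let $k_0$ be the least power of two with $k_0\ge C'\epsilon^{-2}p$. We take $C'$ large, so that in particular the error in Proposition 4.2 with target dimension $k_0$ is at most $\epsilon/3$. If $d\le16k_0$, take $\Psi$ to be the identity.

Otherwise put
$$m=\min\{k_0^2,\ 2^{\lfloor\log d\rfloor-1}\}\ge4k_0 .$$
Cut the input into segments of length $m$. Apply the *same* map $\Phi:\mathbb R^m\to\mathbb R^{k_0}$ to each segment, moving the outputs to the front of the array. There are at least two complete segments, and processing them frees enough zero entries to pad an incomplete last segment.

The vectors of $X$ have at most $nd\le2^p$ segments in total, so Proposition 4.2 applies to all of them at once. Squared norms add over segments, so they are preserved up to a factor $1\pm\epsilon/3$. This step takes time $O(d\log m)=O(d\log k_0)$.

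If $m<k_0^2$, there are at most four segments, and we stop in dimension $k\le4k_0$. Otherwise the new dimension is at most $2d/k_0$. Pad it to a power of two and apply an independent copy of Algorithm 1, ending in dimension $k=k_0$. Since $k_0\ge\log d$, this takes time $O((d/k_0)\log d)=O(d)$.

Squared norms are thus preserved up to a factor $(1\pm\epsilon/3)^2$, except with probability
$$O\big(n^{-2}\log\log d+\exp(-k_0^c)\big).$$
Here $k_0$ and $n\ge d>16k_0$ are large. After decreasing $c$, this probability is at most $n^{-1}+\exp(-k^c)$. The memory bound follows from Proposition 4.2, since a word has $O(\log n)$ bits. This proves Theorem 1.1. ∎

Finally, we justify the deterministic statement in Remark 1.2. The seed consists of pieces of $O(\log n)$ bits: one for each flattening map, each coarse selection, and each level of Proposition 4.1. The proof needs these pieces to satisfy, respectively, (8), the coarse error bound, and (7), for all current vectors. Each condition involves only $X$, that piece and the earlier pieces. It can be checked in polynomial time, and it holds with positive probability given the earlier conditions. So the pieces can be found one after another by exhaustive search.

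## References

[1] N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.* 39, 2009.

[2] N. Ailon and E. Liberty. Fast dimension reduction using Rademacher series on dual BCH codes. *Discrete Comput. Geom.* 42, 2009.

[3] N. Ailon and H. Rauhut. Fast and RIP-optimal transforms. *Discrete Comput. Geom.* 52, 2014.

[4] N. Alon, O. Goldreich, J. Håstad and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures Algorithms* 3, 1992.

[5] S. Bamberger and F. Krahmer. Optimal fast Johnson–Lindenstrauss embeddings for large data sets. arXiv:1712.01774.

[6] L. E. Celis, O. Reingold, G. Segev and U. Wieder. Balls and bins: smaller hash families and faster evaluation. *SIAM J. Comput.* 42, 2013.

[7] R. Chiclana. Randomly permuted orthogonal products and fast dimension reduction. arXiv:2608.18557.

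[8] S. Dirksen. Tail bounds via generic chaining. *Electron. J. Probab.* 20, 2015.

[9] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*. Cambridge University Press, third edition, 2013.

[10] P. Gopalan, D. Kane and R. Meka. Pseudorandomness via the discrete Fourier transform. *SIAM J. Comput.* 47, 2018.

[11] V. Guruswami, J. R. Lee and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. *Combinatorica* 30, 2010.

[12] S. Hoory, N. Linial and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.* 43, 2006.

[13] P. Indyk and S. Szarek. Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: a simple approach to randomness reduction. arXiv:1001.0041.

[14] V. Jain. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782.

[15] V. Jain, N. S. Pillai and A. Smith. Kac meets Johnson and Lindenstrauss: a memory-optimal, fast Johnson–Lindenstrauss transform. Preprint, 2020.

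[16] V. Jain, N. S. Pillai, A. Sah, M. Sawhney and A. Smith. Fast and memory-optimal dimension reduction using Kac's walk. *Ann. Appl. Probab.* 32, 2022.

[17] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

[18] D. Kane, R. Meka and J. Nelson. Almost optimal explicit Johnson–Lindenstrauss families. *APPROX–RANDOM*, 2011.

[19] F. Krahmer and R. Ward. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM J. Math. Anal.* 43, 2011.

[20] K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017.

[21] R. Meka. Almost optimal explicit Johnson–Lindenstrauss transformations. arXiv:1011.6397.

[22] N. S. Pillai, A. Smith and V. Vaikuntanathan. On the pseudo-mixing of Kac's walk. arXiv:2608.17374.

[23] A. Schönhage. Schnelle Multiplikation von Polynomen über Körpern der Charakteristik 2. *Acta Inform.* 7, 1977.

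## A Proof of Lemma 2.1

Choose $e=2\cdot3^j\in[2P,6P)$. The polynomial $z^e+z^{e/2}+1$ is the $3^{j+1}$th cyclotomic polynomial. It is irreducible over $\mathbb F_2$, because 2 is a primitive root modulo $3^{j+1}$. This gives an explicit model of $\mathbb F_{2^e}$. The fields in Proposition 4.1 are taken from the same family.

Choose $u,v\in\mathbb F_{2^e}$ uniformly and independently. Output the first $N$ bits of the coefficient vectors of $v,uv,u^2v,\dots$. A nonempty parity of these bits equals $\mathrm{Tr}(v\,g(u))$ for a nonzero polynomial $g$ of degree below $N$. It is unbiased conditionally on any $u$ with $g(u)\ne0$. So the bias is at most $N2^{-e}\le2^{-P}$.

It remains to multiply in time $O(e\log\log e)$ with $O(e)$ bits of memory. Cut each factor into $s=O(e/\log e)$ pieces of $w=\lceil(\log e)/8\rceil$ bits. Regard the pieces as coefficients in the ring $\mathbb F_2[z]/(z^{2w})$, in which their products are represented exactly. A multiplication table for this ring has $O(\sqrt e)$ entries, so it can be built within our bounds, and ring operations then take constant time.

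Schönhage's algorithm [23] (see also [9, Chapter 8]) multiplies polynomials of degree below $s$ over a commutative ring of characteristic 2 in $O(s\log s\log\log s)$ ring operations. It uses arrays of $O(s)$ elements and makes recursive calls of size $O(\sqrt s)$. Running these calls one at a time therefore requires $O(s)$ ring elements, or $O(e)$ bits. Reassembling the product and reducing it modulo the trinomial takes time $O(e)$. ∎
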